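# A Short Proof that the γ-Connected Assignment Problem is NP-Complete on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-connected assignment problem asks for a cheapest coloring of the vertices of a graph in which each color $q$ forms at most $\gamma_q$ connected components. Poggi de Aragão and Uchoa proved it NP-complete, even for two colors, non-negative costs, and planar, bipartite or grid graphs. Their proof relies on the hardness of the Steiner problem in those classes. We prove all these cases at once by a short reduction from ordinary 3-satisfiability to rectangular grids. As in their proof, one color must be connected and the other is unrestricted. Each variable is a column of a periodic pattern, and each clause is a cut across the pattern. No planar hardness result or graph drawing theorem is used.

**Keywords:** Assignment, Connectivity, Grid Graphs, NP-completeness, Steiner Trees

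## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. Each vertex is to receive one of the colors $1,\dots,k$, and giving color $q$ to vertex $v$ has a rational cost $c_{vq}$. For a vector $\gamma=(\gamma_1,\dots,\gamma_k)$ of positive integers, call a coloring *feasible* if, for every $q$, the vertices of color $q$ induce at most $\gamma_q$ connected components. The *γ-connected assignment problem* (γ-CAP) of Poggi de Aragão and Uchoa [11] asks for a feasible coloring of least total cost. It models problems in land allocation and circuit routing.

Two colors, black and white, with $\gamma=(1,n)$ are enough for hardness. The only constraint is then that the black vertices be connected. On unrestricted graphs, a folklore reduction for Steiner trees shows this in a few lines.

**Example 1** *Given a CNF formula on $p$ variables, take a vertex for each literal and a hub adjacent to all of them. For each variable, add a vertex adjacent to its two literals. For each clause, add a vertex adjacent to its literals. A black literal costs 1, a white non-literal vertex costs $p+1$, and everything else is free. A connected black set of cost at most $p$ contains all non-literal vertices, hence exactly one literal of each variable and at least one literal of each clause. Conversely, every satisfying assignment gives such a set.*

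The difficulty lies in the planar and grid cases, which are the ones that the applications produce. In [11] these are inherited from the Steiner problem, whose hardness is quoted. For grids, the usual proof of that hardness has several stages. Garey, Johnson and Stockmeyer [8] make vertex cover planar with a crossover gadget. Garey and Johnson [7] then bound the degrees, pass to connected vertex cover, and draw the graph in the plane to obtain a rectilinear Steiner instance. Finally, [11] moves the weights from edges to vertices and restores the grid.

Demaine et al. [4] give another route. They prove that extending a partial two-coloring of a grid to two connected classes is NP-complete, which gives hardness for $\gamma=(1,1)$, a case we do not treat. Their proof uses the hardness of planar tree-residue vertex breaking and an orthogonal drawing algorithm. Related results are due to Gray et al. [9] for two disjoint connected subgraphs of a planar graph, and to Campêlo et al. [2] for convex recoloring of grids.

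We go directly from 3-satisfiability to the grid. The clause vertex of Example 1 is replaced by a *cut* that runs across the whole grid. A connected set must cross this cut somewhere, and it will be able to do so only at a true literal of the clause. The literals of a clause therefore never have to be routed to a common place.

The closest earlier construction is that of Garey, Graham and Johnson [5, 6] for geometric Steiner trees, of which Bartlmae [1, section 3.4] gives a recent account. The idea of horizontal levels that must be joined, crossed by columns that transmit a binary choice, is theirs. In that account each triple of a matching instance needs a selection gadget and three columns ending in special cheaper crossovers. The analysis must then exclude unused crossovers and columns that change state. Here all variable columns are identical, and one count shows that each has exactly two states. A literal of either sign is encoded by a single step of the cut. The choice $\gamma=(1,n)$ and the use of penalty costs to prescribe colors follow [11].

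Section 2.1 gives the proof, which uses no outside result except the NP-completeness of 3-satisfiability. Section 2.2 records some immediate consequences.

## 2 Problem Complexity

A *rectangular grid* is the graph on $\{0,\dots,a\}\times\{0,\dots,b\}$ in which points at distance 1 are adjacent. Vertex $(x,y)$ lies in *column* $x$ and *row* $y$. Such a graph is planar and bipartite, so one reduction covers all three classes considered in [11].

### 2.1 NP-Completeness on Grids

We work with the following decision version.

> **γ-CAP**
> **Instance:** A graph $G$ on $n$ vertices, a number $k$ of colors, rational costs $c_{vq}$, component bounds $\gamma$, and a rational budget $c$.
> **Question:** Does some feasible coloring cost at most $c$?

**Theorem 1** *γ-CAP is NP-complete, even when $G$ is a rectangular grid, $k=2$, $\gamma=(1,n)$, and all costs are integers between $0$ and $n$.*

**Proof:** The components and the cost of a given coloring can be computed in polynomial time, so the problem is in NP. We reduce from the following NP-complete problem (Cook [3], Karp [10]).

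> **3-Satisfiability (3SAT)**
> **Instance:** Clauses $D_1,\dots,D_s$ over variables $z_1,\dots,z_p$, each with at most three literals.
> **Question:** Does some truth assignment make a literal of every clause true?

After deleting repeated literals and tautological clauses, no variable occurs twice in a clause. Let $G$ be the grid on $\{0,\dots,4p\}\times\{0,\dots,16s+8\}$. Figure 1 shows part of the construction.

*Variables.* Column $4j-2$ represents $z_j$. Its vertices in even rows are *switches*, labeled $z_j$ in rows $y\equiv0\pmod 4$ and $\bar z_j$ in rows $y\equiv2\pmod 4$. Its vertices in odd rows are *beads*. Thus each bead lies between two switches with opposite labels.

*Clauses.* For each clause $D_i$ we choose odd rows $y_{i0},\dots,y_{ip}$, starting with $y_{i0}=16i-1$. For $j=1,\dots,p$:

- If neither $z_j$ nor $\bar z_j$ is in $D_i$, put $y_{ij}=y_{i,j-1}$.
- Otherwise, exactly one of the two switches $(4j-2,\ y_{i,j-1}\pm1)$ has its label in $D_i$. *Step over* that switch: put $y_{ij}=y_{i,j-1}\pm2$, with the same sign.

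The vertices $(4j,y_{ij})$, for $0\le j\le p$, are the *gaps* of $D_i$. Since there are at most three steps,

$$16i-7\ \le\ y_{ij}\ \le\ 16i+5. \tag{1}$$

*Costs.* A vertex is *blocked* if it is a gap or both its coordinates are odd. A vertex that is neither blocked nor a switch is *required*; this includes the beads. Let the budget $c$ be the number of beads. Then:

- a black switch costs the number of beads adjacent to it;
- a black blocked vertex or a white required vertex costs $c+1$;
- every other choice costs 0.

Black is color 1, and $\gamma=(1,n)$. The instance has the stated form and is built in polynomial time.

```
  x =  0  1  2  3  4  5  6  7  8  9 10 11 12 13 14 15 16
y=20   #  #  +  #  #  #  +  #  #  #  +  #  #  #  +  #  #
y=19   #  .  o  .  #  .  o  .  #  .  o  .  X  .  o  .  #
y=18   #  #  -  #  #  #  -  #  #  # [-] #  #  # [-] #  #
y=17   #  .  o  .  X  .  o  .  X  .  o  .  #  .  o  .  X
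y=16   #  # [+] #  #  #  +  #  #  #  +  #  #  #  +  #  #
y=15   X  .  o  .  #  .  o  .  #  .  o  .  #  .  o  .  #
y=14   #  #  -  #  #  #  -  #  #  #  -  #  #  #  -  #  #
```

Figure 1: The clause $D_1=z_1\vee\bar z_3\vee\bar z_4$, with $p=4$. Switches are `+` or `-` according to their label, beads are `o`, and other required vertices are `#`. Gaps are `X`, and other blocked vertices are dots. Brackets mark the switches stepped over.

Each truth assignment defines a *standard coloring*, whose black vertices are the required vertices and the switches with true labels. The theorem follows from two claims.

**(a)** *Every standard coloring costs $c$, and every feasible coloring of cost at most $c$ is standard.*

If a coloring pays no penalty $c+1$, its cost is

$$\sum_{\text{beads } b}\ (\text{number of black neighbors of } b). \tag{2}$$

In a standard coloring each of these $c$ terms is 1. A feasible coloring of cost at most $c$ pays no penalty. Its black set is connected and contains more than one vertex, including every bead, so each term of (2) is at least 1. Hence each term is exactly 1. The switches in each column therefore alternate in color, and the coloring is standard.

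**(b)** *A standard coloring is feasible if and only if its truth assignment satisfies every clause.*

Each bead has exactly one black neighbor, a switch, so beads can be ignored when testing connectivity.

The gaps divide each column $4j$ into $s+1$ paths, whose *levels* we number $0,\dots,s$ from the bottom. Attach to each path the required vertices immediately to its left and right, and call the result a *comb*. The combs contain all required vertices except the beads, and no two combs are adjacent. Apart from beads, a switch is adjacent only to one comb on its left and one on its right. So the coloring is feasible exactly when the black switches join all the combs together.

By (1), every comb of level $i$ meets rows $16i+6$ and $16i+8$. Two consecutive combs of that level thus have between them two switches with opposite labels, one of which is black. Hence the combs of each level are always joined together.

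For even $y$, the level of $(4j,y)$ is the number of indices $i$ with $y_{ij}<y$. The switch $(4j-2,y)$ can therefore have different levels on its two sides only if $y$ lies between $y_{i,j-1}$ and $y_{ij}$ for some $i$, that is, if $D_i$ steps over it. In that case $i$ is unique by (1), and the two levels are $i-1$ and $i$.

It follows that all levels are joined if and only if every clause steps over a black switch. The switches that $D_i$ steps over are labeled exactly by its literals, so this says that every clause has a true literal. ∎

### 2.2 Related NP-Complete Cases

The costs in Theorem 1 are at most $n$, so γ-CAP is NP-complete in the strong sense. The grid can be made square by padding it with blocked vertices. The result extends to any fixed $k>2$ by charging $c+1$ for each use of an additional color. Claims (a) and (b) also give a bijection between satisfying assignments and feasible colorings of cost at most $c$.

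The same instances prove NP-hardness on rectangular grids for the two auxiliary problems of [11]. For the vertex weighted Steiner problem, take the required vertices as terminals, give every other vertex $v$ the weight $c_{v1}$, and keep the budget $c$. For the minimum weight connected subset problem, give each vertex $v$ the weight $c_{v1}-c_{v2}$ and use the budget $c-\sum_{v}c_{v2}$. In both cases, the vertex sets of the solutions within budget are exactly the black sets of the feasible colorings of cost at most $c$.
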